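# The Exact Minimax Constant and a Limit Law for Estimating a Smooth Function From Noiseless Observations at Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(p,C)$-smooth function is observed without noise at $n$ independent random points of $[0,1]^d$. Bauer, Devroye, Kohler, Krzyżak and Walk showed that the minimax supremum norm error has order $(\log n/n)^{p/d}$. We determine the exact constant in this rate for every $p>0$, every $d$ and every continuous positive design density. It is given by a variational problem, which asks for the least volume that can support a smooth function of height one. A linear estimate that uses neither $C$ nor the density attains the constant almost surely, simultaneously for all functions in the class. For any smaller constant the minimax probability of failure tends to one. For the uniform design and every $p>1$ we also prove that the optimal worst-case error has Gumbel fluctuations.

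*Keywords:* exact minimax constant, Gumbel distribution, nonparametric regression without noise, optimal recovery, supremum norm error

## 1. INTRODUCTION

### 1.1 Recovery of Functions From Scattered Data

The quality of a finite set $Z$ of sampling points in $Q=[0,1]^d$ is usually measured by its covering radius $\sup_{x\in Q}\operatorname{dist}(x,Z)$. When this radius is small, the best worst-case error for recovering a function of smoothness $p$ lies between two constant multiples of its $p$-th power (cf. Wendland (2005), Krieg and Sonnleitner (2024)). For Hölder classes with $p\le1$ this relation is an identity. For $p>1$ it gives only the order of the error, so that sharp asymptotics require a different description of the holes in $Z$.

### 1.2 The Problem Studied in this Paper

Let $X_1,X_2,\dots$ be independent with a common density $\rho$, which is continuous and positive on $Q$ and zero elsewhere. Write $\mathcal X_n=\{X_1,\dots,X_n\}$. An unknown $m$ from the class $\mathcal F^{(p,C)}$ of $(p,C)$-smooth functions (see Section 1.5) is to be estimated from the pairs $(X_i,m(X_i))$, $i\le n$. Bauer et al. (2017) constructed a spline estimate with

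$$\|m_n-m\|_{\infty,Q}=O_{\mathbf P}\big((\log n/n)^{p/d}\big)\tag{1}$$

and proved that the rate is optimal. We ask for the best constant in (1) and for the limit distribution of the optimal error.

### 1.3 Main Results

Near an inner point of a $j$-dimensional face, the cube looks like the cone $K_j=\mathbb R^j\times[0,\infty)^{d-j}$. With $\lambda$ denoting Lebesgue measure, set

$$V_j=\inf\big\{\lambda(K_j\cap\{f\ne0\}):\ f\in\mathcal F^{(p,1)},\ f(0)\ge1\big\}\qquad(j=0,\dots,d).\tag{2}$$

These numbers are positive and finite and depend only on $p$ and $d$. Let $\rho_j$ be the minimum of $\rho$ over the closed $j$-dimensional faces of $Q$, so that $\rho_d=\min_Q\rho$, and put

$$\Gamma=\max_{1\le j\le d}\frac{j}{d\,\rho_jV_j}.\tag{3}$$

We show that the exact minimax constant in (1) is $C\,\Gamma^{p/d}$. For the uniform design, $\Gamma=1/(dV_1)$. If in addition $p>1$, and $CR_n$ denotes the smallest worst-case error achievable with the points $\mathcal X_n$, then $V_1nR_n^{d/p}-b_n$ converges to the standard Gumbel distribution for a deterministic sequence $b_n\sim(\log n)/d$.

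### 1.4 Discussion of Related Results

The closest work is Bauer et al. (2017), which followed the $L_1$ results of Kohler and Krzyżak (2013). Hinrichs et al. (2020), Krieg and Sonnleitner (2024) and Krieg, Novak and Sonnleitner (2022) extended (1) to Sobolev classes, $L_q$ errors and general domains; see also the survey by Sonnleitner and Ullrich (2023). For the supremum norm, these papers determine the error up to constant factors. Remark 6 of Krieg, Novak and Sonnleitner (2022) raises the question of asymptotic constants for independent samples and notes that very few are known.

For $p\le1$, $R_n$ is the $p$-th power of the covering radius of $\mathcal X_n$, which was studied by Janson (1986), Reznikov and Saff (2016) and Penrose (2023). In that range our Theorem 1 is contained in Corollary 4.5 of Penrose (2023), and we follow his method of treating the faces of the cube separately. For $p>1$ we know of no earlier exact constant or limit law.

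For regression with Gaussian noise, exact supremum norm constants were found by Korostelev (1993) for $p\le1$ and by Donoho (1994) for $p>1$. Donoho's constant is also the value of an optimal recovery problem. It has an $L_2$ constraint where (2) has the volume of the support.

Several ingredients of our proofs are classical. The optimality of linear methods is due to Smolyak and Bakhvalov (cf. Novak and Woźniakowski (2008), Theorem 4.7). Reducing a rare event for random points to an optimization over the shape of an empty region is familiar from Donsker and Varadhan (1975) and Sznitman (1998). The use of separated blocks, and the counting of clusters by their last exceedance, come from extreme value theory (Leadbetter et al. (1983), O'Brien (1987)). The main new step is a ratio limit theorem (Lemma 7), which needs neither uniqueness nor any knowledge of the shape of the minimizers in (2).

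### 1.5 Notation

Write $p=k+s$ with $k\in\mathbb N_0$ and $s\in(0,1]$, and let $\|\cdot\|$ be the Euclidean norm. For $f\in C^k(\mathbb R^d)$ set

$$[f]=\max_{|\alpha|=k}\ \sup_{x\ne z}\frac{|\partial^\alpha f(x)-\partial^\alpha f(z)|}{\|x-z\|^s}.$$

As in Bauer et al. (2017), $\mathcal F^{(p,C)}=\{f:[f]\le C\}$. We abbreviate $\mathcal F=\mathcal F^{(p,1)}$ and $\|f\|_{\infty,A}=\sup_A|f|$. The closed ball with centre $x$ and radius $L$ is $S_L(x)$, and $S_L=S_L(0)$, $\omega_d=\lambda(S_1)$. Cubes and boxes are closed and parallel to the axes. The constants $c,c_1,c_2,c_3$ depend only on $p$ and $d$, and $c$ may change from line to line.

### 1.6 Outline

Section 2 introduces the estimate and Section 3 states the theorems. Section 4 evaluates the constant in special cases, with the calculations deferred to the appendix. The theorems are proved in Section 5.

## 2. DEFINITION OF THE ESTIMATE

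### 2.1 The Main Idea

The data cannot distinguish $f$ from $-f$ if $f$ vanishes at all sampling points. This leads us to define, for $W,Z\subseteq\mathbb R^d$,

$$r(W,Z)=\sup\{f(x):\ x\in W,\ f\in\mathcal F,\ f=0\text{ on }Z\},\qquad R_n=r(Q,\mathcal X_n).\tag{4}$$

Given $\mathcal X_n$, every estimate has worst-case error at least $CR_n$ on $\mathcal F^{(p,C)}$. We choose an estimate that attains this bound and then analyse $R_n$.

The quantity $r(W,Z)$ decreases when $Z$ grows. It is unchanged if a translation, coordinate permutation or coordinate reflection is applied to both sets. Since $[h^pf(\cdot/h)]=[f]$, we also have

$$r(hW,hZ)=h^p\,r(W,Z)\qquad(h>0).\tag{5}$$

### 2.2 The Linear Estimate

Fix $x\in Q$ and suppose that $r_x=r(\{x\},\mathcal X_n)$ is finite. On the space of all $f$ with $[f]<\infty$ that vanish on $\mathcal X_n$ we have $|f(x)|\le r_x[f]$. By the Hahn–Banach theorem, $f\mapsto f(x)$ extends from this space to a linear functional $\Lambda$ with $|\Lambda f|\le r_x[f]$ whenever $[f]<\infty$. The functional $f(x)-\Lambda f$ vanishes if all $f(X_i)$ do, so it is a linear combination of these values. Thus there are weights with

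$$\Big|f(x)-\sum_{i=1}^nw_i(x)f(X_i)\Big|\le r_x[f]\qquad\text{whenever }[f]<\infty.\tag{6}$$

The weight vectors satisfying (6) form a closed convex set, and we take its element of least Euclidean norm. If $r_x=\infty$, we take all weights to be zero. The estimate is

$$m_n(x)=\sum_{i=1}^nw_i(x)\,m(X_i).\tag{7}$$

It depends on $p$ but not on $C$ or $\rho$. For every realization of the design,

$$\sup_{m\in\mathcal F^{(p,C)}}\|m_n-m\|_{\infty,Q}=CR_n.\tag{8}$$

The weights solve a convex problem with infinitely many constraints. We make no claim about the cost of computing them.

## 3. MAIN RESULTS

Our first theorem gives the asymptotic error of (7).

**Theorem 1.** *Let $p>0$, $C>0$ and $d\in\mathbb N$, and let $\rho$ be continuous and positive on $Q$. With $\Gamma$ from (3), almost surely*

$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{p/d}\sup_{m\in\mathcal F^{(p,C)}}\|m_n-m\|_{\infty,Q}=C\,\Gamma^{p/d}.$$

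*For the uniform distribution, $\Gamma=1/(dV_1)$.*

**Remark 1.** Bauer et al. (2017) assume only that $\mathbf P\{X_1\in S_L(x)\}>c_0L^d$ for some $c_0>0$, all $x\in Q$ and all $0<L\le1$. By the differentiation theorem for measures, the law of $X_1$ then dominates $(c_0/\omega_d)\lambda$ on $Q$. Our proof of the upper bound uses only a lower bound on this law. Under their assumption, the upper limit in Theorem 1 is therefore almost surely at most $C(\omega_d/(d\,c_0V_1))^{p/d}$.

In Theorem 1 the worst function may depend on the design. The constant cannot be lowered even if the function is fixed before the design is drawn.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $0<a<\Gamma$,*

$$\lim_{n\to\infty}\ \inf_{\hat m_n}\ \sup_{m\in\mathcal F^{(p,C)}}\mathbf P\Big\{\|\hat m_n-m\|_{\infty,Q}>C\Big(\frac{a\log n}n\Big)^{p/d}\Big\}=1,$$

*where the infimum extends over all estimates.*

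The last theorem describes the fluctuations of the optimal error (8).

**Theorem 3.** *Let $p>1$ and $d\in\mathbb N$, and let the design be uniform on $Q$. There is a deterministic sequence $b_n=b_n(p,d)$ with $b_n/\log n\to1/d$ such that*

$$\lim_{n\to\infty}\mathbf P\big\{V_1\,n\,R_n^{d/p}-b_n\le y\big\}=\exp(-e^{-y})\qquad(y\in\mathbb R).$$

**Remark 2.** The condition $p>1$ cannot be dropped. For $p\le1$ and $d\in\{2,3\}$, faces of dimensions one and two both contribute, and the limit distribution function is a product of two Gumbel distribution functions with different scales (Penrose (2023), Theorems 3.2 and 3.3). Differentiability breaks this tie in favour of the edges, by Lemma 3(c) below.

**Remark 3.** The proof defines $b_n$ through the probability of an event for a Poisson process. We evaluate $b_n$ only to first order.

## 4. APPLICATION TO SPECIAL CASES

The problem (2) can be solved explicitly in the following cases. We have no closed form in the remaining ones.

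**Proposition 1.**

*(a) If $p\le1$, then $V_j=2^{j-d}\omega_d$.*

*(b) If $d=1$ and $p=1+s\in(1,2]$, then*
$$V_1^{-p}=\frac1{4p}\big(1+2^{1-1/s}\big)^{-s}.$$

*(c) If $d=1$ and $p\ge2$ is an integer, then*
$$V_1^{-p}=\frac1{2^p\,p!}\Big|1+2\sum_{1\le i\le p/2}(-1)^i\cos^p\frac{i\pi}{p+1}\Big|.$$

For $d=1$ the minimax error is asymptotic to $C\,V_1^{-p}\,(\log n/(n\min_Q\rho))^p$. The factor $V_1^{-p}$ equals $1/2$, $1/16$ and $(2-\sqrt2)/96$ for $p=1,2,3$, respectively.

## 5. PROOFS

### 5.1 Proof of Theorem 1

Call $f$ *$\ell$-tame at $y$* if $f\in\mathcal F$ and $|\partial^\alpha f(y)|\le\ell^{p-|\alpha|}$ for all $|\alpha|\le k$. Every $f\in\mathcal F$ has this property for all large $\ell$. We use four elementary facts.

**(F1)** If $f$ is $\ell$-tame at $y$, Taylor's formula gives $|\partial^\alpha f(x)|\le c(\ell+\|x-y\|)^{p-|\alpha|}$ for $|\alpha|\le k$. By the Arzelà–Ascoli theorem, these functions form a compact set under locally uniform convergence of the derivatives up to order $k$.

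**(F2)** If $f\in\mathcal F$ and $|f|\le A$ on a unit cube containing $y$, then $f$ is $\ell$-tame at $y$ with $\ell=\ell(A,p,d)$. Indeed, its Taylor polynomial at $y$ is bounded by $A+c$ on the cube and hence has bounded coefficients.

**(F3)** Let $I$ be a compact box with sides at least one, and let $f_i\in\mathcal F$ satisfy $a_i=\|f_i\|_{\infty,I}\ge1$. Along a subsequence, either $f_i$ converges locally uniformly to an element of $\mathcal F$, or $f_i/a_i$ converges locally uniformly to a nonzero polynomial. This follows from (F1) and (F2), according as $(a_i)$ is bounded or not.

**(F4)** If $g\in\mathcal F$ vanishes outside a ball of radius $L$, then $|\partial^\alpha g|\le L^s$ for $|\alpha|=k$.

The compactness in (F1) also gives measurability of $r(W,Z)$ in the locally finite set $Z$, for compact $W$. The existence of an $\ell$-tame $f$ with $\max_Wf\ge a$ and finitely many prescribed zeros is a closed condition on these zeros, and it passes to increasing unions of zero sets.

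Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $S_1$ and zero outside $S_2$. When $|\alpha|=k$ and $x\ne z$ are given, write $\Delta f=|\partial^\alpha f(x)-\partial^\alpha f(z)|/\|x-z\|^s$. The first lemma truncates a function without leaving $\mathcal F$.

**Lemma 1.** *There is $\beta=\beta(p,d)>0$ with the following property. If $f$ is $\ell$-tame at $y$ and $L\ge2\ell$, then there are $g\in\mathcal F$ and $0\le\eta\le(2\ell/L)^\beta$ such that*

$$\{g\ne0\}\subseteq\{f\ne0\}\cap S_L(y),\qquad g=(1-\eta)f\ \text{ on }S_\ell(y).$$

*Proof.* By translation and scaling, let $y=0$ and $\ell=1$. Put $f_i=f\cdot\chi(2^{-i}\cdot)$ for $i\ge0$. The function $2^{-ip}f(2^i\cdot)$ is 1-tame at $0$, so (F1) and the Leibniz rule give $[f_i]\le c$. By (F4), $|\partial^\alpha f_i|\le c2^{is}$ for $|\alpha|=k$.

Given $\alpha$ and $x\ne z$, let $l\ge0$ be the least integer with $x,z\in S_{2^l}$. Then

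$$\Delta f_i\le1\quad(i\ge l),\qquad\Delta f_i\le c_12^{-s(l-i)}\quad(0\le i<l).$$

For $i\ge l-2$ the second bound follows from $[f_i]\le c$. For $i\le l-3$, one of the two points lies outside $S_{2^{l-1}}$. Hence $\Delta f_i=0$ unless the other lies in $S_{2^{l-2}}$, in which case $\|x-z\|\ge2^{l-2}$.

Choose $\beta>0$ so small that $c_1\sum_{i\ge1}2^{-(\beta+s)i}\le\sum_{i\ge1}2^{-\beta i}$. Define $J\ge0$ by $2^{J+1}\le L<2^{J+2}$. For all integers $i\le J$, including negative ones, set $\theta_i=(1-2^{-\beta})2^{-\beta(J-i)}$. These weights sum to one. Let $g=\sum_{i=0}^J\theta_if_i$. With $l'=\min(l,J+1)$,

$$\Delta g\le\sum_{l'\le i\le J}\theta_i+c_1\sum_{i<l'}\theta_i2^{-s(l'-i)}\le\sum_{i\le J}\theta_i=1.$$

So $g\in\mathcal F$. The other assertions hold with $\eta=2^{-\beta(J+1)}$. □

Let $V_j(L)$ be defined as in (2), with $K_j\cap S_L$ in place of $K_j$. Note also that, by scaling, every $f\in\mathcal F$ with $f(y)>0$ satisfies

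$$\lambda\big((y+K_j)\cap\{f\ne0\}\big)\ge V_j\,f(y)^{d/p},\tag{9}$$

and that the same holds for coordinate reflections of $K_j$. The next lemma turns volume bounds of this kind into probability bounds.

**Lemma 2.** *Let $I$ be a compact box with sides at least one, let $W\subseteq I$ be compact and nonempty, and let $\varrho\ge0$ be bounded and measurable on $I$. Suppose that $\int_{I\cap\{f\ne0\}}\varrho\ge v$ for all $f\in\mathcal F$ with $\max_Wf\ge1$. For every $v'<v$ there is $M$ such that, for all $t>0$ and every Poisson process $\Pi$ with intensity at least $t\varrho$ on $I$,*

$$\mathbf P\{r(W,\Pi\cap I)>1\}\le Me^{-v't}.$$

*Proof.* Call $f\in\mathcal F$ admissible if $\max_Wf\ge1$. Let $\mathcal G$ be the closure in $C(I)$ of the functions $f/\|f\|_{\infty,I}$ with $f$ admissible. By (F3), $\mathcal G$ is compact, and each $g\in\mathcal G$ is a positive multiple of an admissible function or a nonzero polynomial. In both cases $\int_{I\cap\{g\ne0\}}\varrho\ge v$. For the second case, note that the constant $1$ is admissible and that a nonzero polynomial vanishes only on a null set.

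Choose $\delta_g>0$ such that $U_g=\{x\in I:|g(x)|>\delta_g\}$ satisfies $\int_{U_g}\varrho\ge v'$. Finitely many, say $M$, of the open balls in $C(I)$ with centres $g$ and radii $\delta_g$ cover $\mathcal G$. Every admissible function therefore has no zero in at least one of $M$ fixed sets $U_g$. If $r(W,\Pi\cap I)>1$, one of these sets contains no point of $\Pi$. For each set this has probability at most $e^{-v't}$. □

**Lemma 3.**

*(a) The infimum in (2) is attained, $0<V_j<\infty$, and $V_j(L)\uparrow V_j$ as $L\to\infty$.*

*(b) For every $v>V_j$ there is a compactly supported $g\in\mathcal F$ with $g(0)>1$ and $\lambda(K_j\cap\{g\ne0\})<v$.*

*(c) For $j<d$ we have $V_{j+1}\ge2V_j$, with strict inequality if $p>1$.*

*Proof.* (a) A dilated smooth bump shows that $V_j<\infty$. Let $v=\lim_LV_j(L)\le V_j$, and choose $f_i\in\mathcal F$ with $f_i(0)\ge1$ and $\lambda(K_j\cap S_i\cap\{f_i\ne0\})\le v+1/i$. Apply (F3) on a cube $I=[0,a]^d$ with $a^d>v+1$. Wherever a pointwise limit is nonzero, the approximating functions are eventually nonzero. By Fatou's lemma, the polynomial alternative would thus give $\lambda(I)\le v$, which is false. So a subsequence converges to some $f\in\mathcal F$ with $f(0)\ge1$, and Fatou's lemma gives $\lambda(K_j\cap\{f\ne0\})\le v$. Hence $v=V_j$ and $f$ is a minimizer. Its continuity implies $V_j>0$.

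(b) Choose $\sigma>1$ with $\sigma^dV_j<v$. Lemma 1, applied to a minimizer with $L$ large, gives a truncation $g_0$ with $g_0(0)>\sigma^{-p}$. Take $g=\sigma^pg_0(\cdot/\sigma)$.

(c) Let $f$ be a minimizer for $V_{j+1}$ and let $\mathbf e$ be the $(j+1)$-st unit vector. For small $\tau>0$, split $K_{j+1}$ into the parts where $x_{j+1}\ge\tau$, $x_{j+1}\le-\tau$ and $|x_{j+1}|<\tau$. We apply (9) to the first two parts, and use positivity of $f$ near $0$ in the third. For some $\gamma>0$ independent of $\tau$ this gives

$$V_{j+1}\ge V_j\big(f(\tau\mathbf e)^{d/p}+f(-\tau\mathbf e)^{d/p}\big)+\gamma\tau.$$

Letting $\tau\to0$ proves $V_{j+1}\ge2V_j$. If $p>1$, then $f$ is differentiable and the bracket equals $2f(0)^{d/p}+o(\tau)$. A small $\tau$ then gives strict inequality. □

Let $L_0\in\mathbb N$, and let $\Omega=\prod_i\Omega_i$ be a product of closed intervals, possibly unbounded, of length at least $2L_0+1$. The *type* of a unit cube $W=\prod_iW_i\subseteq\Omega$ is the number of indices $i$ with $W_i+[-L_0,L_0]\subseteq\Omega_i$. Put $W^+=\Omega\cap(W+[-L_0,L_0]^d)$.

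**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $L_0$ and $M$, depending only on $\varepsilon,p,d$, such that the following holds. If $W$ has type $j$ and $\Pi$ is a Poisson process with intensity at least $t$ on $W^+$, then*

$$\mathbf P\{r(W,\Pi\cap W^+)>1\}\le Me^{-(1-\varepsilon)V_jt}.$$

*Proof.* Choose $L_0$ with $V_j(L_0)>(1-\varepsilon)V_j$ for all $j$. Each $W_i$ can be extended by $L_0$ within $\Omega_i$ on at least one side. After a translation and a permutation and reflection of coordinates, we therefore have $W=[0,1]^d$ and $I:=W+(K_j\cap[-L_0,L_0]^d)\subseteq W^+$. The box $I$ contains $x+(K_j\cap S_{L_0})$ for every $x\in W$. Apply Lemma 2 with $\varrho=1$ and $v=V_j(L_0)$. □

**Proof of Theorem 1.** By (8), we must show that $nR_n^{d/p}/\log n\to\Gamma$ almost surely. The formula for the uniform design follows from Lemma 3(c), which gives $V_j\ge2^{j-1}V_1\ge jV_1$.

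*In the first step we prove the upper bound.* Let $a>\Gamma$, and take $\varepsilon>0$ so small that $(1-\varepsilon)^2a\rho_jV_j>j/d$ for $j=0,\dots,d$. Let $N(\nu)$, $\nu\ge0$, be a unit rate Poisson counting process independent of the design, and set $h=h_\nu=(a\log\nu/\nu)^{1/d}$. Then $h^{-1}\mathcal X_{N(\nu)}$ is a Poisson process on $\Omega=[0,1/h]^d$ with intensity $a\rho(hx)\log\nu$.

Cover $[0,1/h]$ by the intervals $[i,i+1]$, $i\in\mathbb N_0$, that it contains, together with $[1/h-1,1/h]$. Their products cover $\Omega$, and $O(h^{-j})$ of these unit cubes have type $j$. For such a cube, $hW^+$ lies within distance $O(h)$ of a $j$-dimensional face of $Q$. For large $\nu$ the intensity on $W^+$ is thus at least $(1-\varepsilon)a\rho_j\log\nu$. By (5) and Lemma 4, for some $\gamma>0$,

$$\mathbf P\{R_{N(\nu)}>h_\nu^p\}\le\sum_{j=0}^dO(h^{-j})\,\nu^{-(1-\varepsilon)^2a\rho_jV_j}=O(\nu^{-\gamma}).$$

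This is summable along $\nu_i=(1+\varepsilon)^i$. Also $N(\nu)/\nu\to1$ almost surely. So almost surely, for all large $i$ and $\nu_{i+1}\le n<\nu_{i+2}$, we have $R_n\le R_{N(\nu_i)}\le h_{\nu_i}^p$. It follows that $\limsup nR_n^{d/p}/\log n\le(1+\varepsilon)^2a$. Now let $\varepsilon\downarrow0$ and $a\downarrow\Gamma$.

*In the second step we prove the lower bound.* Let $0<a<\Gamma$ and $h=(a\log n/n)^{1/d}$. Choose $j\ge1$, $\rho'>\rho_j$ and $v>V_j$ with $a\rho'v<j/d$. Take $g$ from Lemma 3(b), vanishing outside $S_L$, say. By symmetry and continuity, we may assume that $\rho<\rho'$ near some relatively interior point of the face $[0,1]^j\times\{0\}^{d-j}$.

In this face and near this point, choose $y_1,\dots,y_J$ with mutual distances at least $(2+2^{1/s})Lh$, where $J$ has order $h^{-j}$. Set

$$g_i=h^pg\big((\cdot-y_i)/h\big),\qquad U_i=Q\cap\{g_i\ne0\}.$$

The sets $U_i$ are disjoint, and for large $n$ their probabilities $\pi_i$ are at most $\rho'vh^d$. Let $Y$ count the $U_i$ that contain no point of $\mathcal X_n$. For some $\gamma>0$ and large $n$,

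$$\mathbf EY\ge J(1-\rho'vh^d)^n=n^{j/d-a\rho'v+o(1)}\ge n^\gamma.$$

Since $(1-\pi_i-\pi_l)^n\le(1-\pi_i)^n(1-\pi_l)^n$, we have $\operatorname{Var}Y\le\mathbf EY$. Chebyshev's inequality yields

$$\mathbf P\{Y\le n^\gamma/2\}\le4n^{-\gamma}.\tag{10}$$

If $Y\ge1$, some $g_i$ vanishes on $\mathcal X_n$, and so $R_n>h^p$. The Borel–Cantelli lemma along $n=\lceil(1+\varepsilon)^i\rceil$ and the monotonicity of $R_n$ give $\liminf nR_n^{d/p}/\log n\ge a/(1+\varepsilon)$ almost surely. Let $\varepsilon\downarrow0$ and $a\uparrow\Gamma$. □

### 5.2 Proof of Theorem 2

We keep the construction of the second step above. For any signs $\zeta_i\in\{-1,1\}$, the function $\sum_i\zeta_ig_i$ lies in $\mathcal F$. Indeed, if $x$ and $z$ lie in two different balls $S_{Lh}(y_i)$, then (F4) bounds the difference of the $k$-th derivatives by $2(Lh)^s\le\|x-z\|^s$. Otherwise at most one $g_i$ contributes.

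Let the signs be independent, symmetric and independent of the design, and put $m=C\sum_i\zeta_ig_i$. Since $|m(y_i)|>Ch^p$, the event $\|\hat m_n-m\|_{\infty,Q}\le Ch^p$ forces $\hat m_n(y_i)$ to have sign $\zeta_i$ for every $i$.

Condition on the design and on the signs of those $U_i$ that contain a design point. The data are then fixed, while the other $Y$ signs are still independent and symmetric. By (10), the event therefore has probability at most

$$\mathbf E\,2^{-Y}\le4n^{-\gamma}+2^{-n^\gamma/2}.$$

This bound tends to zero and does not depend on $\hat m_n$. For each estimate it holds for at least one fixed choice of signs. □

### 5.3 Proof of Theorem 3

From now on $p>1$, $K=K_1$ and $V=V_1$. By Lemma 3(c), we can fix $\varepsilon_0\in(0,1/4]$ with

$$(1-\varepsilon_0)V_j>jV\qquad(2\le j\le d).\tag{11}$$

Let $L_0$ and $M$ be the corresponding constants of Lemma 4. Every unit cube in $K$ has type at least one. So, by (5), if $W\subseteq K$ is a cube of side $a$ and $\Pi$ is a Poisson process with intensity at least $t$ on $K$, then

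$$\mathbf P\big\{r\big(W,\Pi\cap(W+[-aL_0,aL_0]^d)\big)>a^p\big\}\le M\exp\big(-\tfrac34Va^dt\big).\tag{12}$$

Let $\Pi_t$ be the Poisson process of constant intensity $t$ on $K$, and put

$$q_T(t)=\mathbf P\{r([0,T]^d,\Pi_t)>1\}.$$

This probability is increasing in $T$ and decreasing in $t$. By (5),

$$\mathbf P\{r([0,T]^d,\Pi_t)>\sigma^{-p}\}=q_{\sigma T}(\sigma^{-d}t)\qquad(\sigma>0).\tag{13}$$

If $W\subseteq K$ is a fixed finite union of unit cubes with $0\in W$, then

$$\mathbf P\{r(W,\Pi_t)>1\}=e^{-Vt+o(t)}\qquad(t\to\infty).\tag{14}$$

The upper bound in (14) is Lemma 4 with arbitrarily small $\varepsilon$. For the lower bound, take $g$ from Lemma 3(b) and consider the event that $\Pi_t$ avoids $\{g\ne0\}$.

We first show that $q_T(t)$ is nearly proportional to $T$.

**Lemma 5.** *There are a function $\mu(t)=e^{-Vt+o(t)}$ and a constant $c_3$ such that, for all large $t$,*

$$|q_T(t)-T\mu(t)|\le c_3\,\mu(t)\qquad(1\le T\le e^{\sqrt t}).$$

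*Proof.* The events $A_i=\{r([i,i+1]\times[0,L_0]^{d-1},\Pi_t)>1\}$ form a stationary sequence. By (14), $\bar\mu:=\mathbf P(A_0)=e^{-Vt+o(t)}$. By Lemma 4, $A_i$ is contained in an event of probability at most $ce^{-3Vt/4}$ that depends only on the points with first coordinate in $[i-L_0,i+1+L_0]$. With $J=2L_0+1$, independence gives

$$\mathbf P(A_i\cap A_l)\le ce^{-3Vt/2}\qquad(|i-l|>J).\tag{15}$$

Define $\mu=\mu(t)=\mathbf P(A_0\setminus(A_1\cup\dots\cup A_J))\le\bar\mu$.

Let $T$ be an integer with $L_0\le T\le e^{\sqrt t}+1$. The lattice unit cubes of $[0,T]^d$ that are not in $\mathbb R\times[0,L_0]^{d-1}$ have type at least two. By Lemma 4 and (11), they contribute $O(T^de^{-2Vt})$ to $q_T(t)$. Decomposing according to the last $A_i$ that occurs, we get

$$q_T(t)=\sum_{i=0}^{T-1}\mathbf P\Big(A_i\setminus\bigcup_{i<l<T}A_l\Big)+O(T^de^{-2Vt}).$$

By (15), the terms with $i<T-J$ equal $\mu+O(Te^{-3Vt/2})$. There are at most $J$ other terms, and each differs from $\mu$ by at most $\bar\mu$. Hence, for large $t$,

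$$|q_T(t)-T\mu|\le(J+1)\bar\mu.$$

Now take $T_0=(J+1)(J+3)$. Bonferroni's inequality for the $J+3$ events $A_{i(J+1)}$, $0\le i\le J+2$, together with (15), gives $q_{T_0}(t)\ge(J+2)\bar\mu$ for large $t$. Thus $\mu\le\bar\mu\le T_0\mu$. This proves the lemma for integers $T\ge L_0$. Monotonicity in $T$ extends it to the remaining values. □

The error $o(t)$ in the exponent of $\mu$ is too large for a limit law. We need the effect of a bounded change of $t$. Such a change affects the whole unbounded cone, but it can be confined to a bounded region by a map that is the identity near the origin and a dilation far away. We use

$$\phi(x)=\phi_{L,\tau}(x)=\big(1+\tau(1-\chi(x/L))\big)\,x.$$

Its derivative differs from the identity by at most $c|\tau|$, uniformly in $L$. For small $|\tau|$ it is therefore a diffeomorphism of $\mathbb R^d$. It preserves rays from the origin and so maps $K$ onto $K$. The next lemma shows that this deformation costs only an arbitrarily small multiple of $|\tau|$ in height.

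**Lemma 6.** *Let $\ell,\varepsilon>0$. For all sufficiently large $L$ and sufficiently small $|\tau|$ the following holds. For every $f$ that is $\ell$-tame at $0$ there is $\tilde f\in\mathcal F$ which vanishes wherever $f\circ\phi$ does and satisfies $\tilde f=\kappa f$ on $S_\ell$ for some $\kappa\ge1-\varepsilon|\tau|$.*

*Proof.* We first show that, for $L\ge\ell$ and small $|\tau|$,

$$[f\circ\phi]\le1+c_2|\tau|.\tag{16}$$

By scaling we may take $L=1$ and $f$ to be 1-tame. Write $f\circ\phi=F\circ\psi$, where $F=f((1+\tau)\cdot)$ and $\psi(x)=x-\frac\tau{1+\tau}\chi(x)x$. For $|\alpha|=k$, the chain rule gives

$$\partial^\alpha(F\circ\psi)=(\partial^\alpha F)\circ\psi+\sum_{1\le|\alpha'|\le k}a_{\alpha'}\cdot(\partial^{\alpha'}F)\circ\psi.$$

Here the $a_{\alpha'}$ are smooth, vanish outside $S_2$ and satisfy $|a_{\alpha'}|+\|\nabla a_{\alpha'}\|\le c|\tau|$. The first term has $s$-Hölder constant at most $(1+\tau)^p(1+c|\tau|)^s$. By (F1), each $(\partial^{\alpha'}F)\circ\psi$ has supremum and $s$-Hölder constant at most $c$ on $S_3$. So the sum has $s$-Hölder constant at most $c|\tau|$ on $\mathbb R^d$, and (16) follows.

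Return to the original scale. Choose $L'\ge2\ell$ with $2c_2(2\ell/L')^\beta\le\varepsilon$, and let $g,\eta$ be given by Lemma 1 with radius $L'$. For $L\ge(1+2^{1/s})L'$ and $\theta=2c_2|\tau|\le1$ put

$$\tilde f=(1-\theta)\,f\circ\phi+\theta g.$$

If $x,z\in S_L$, then $\Delta\tilde f\le1$, because $\phi$ is the identity on $S_L$. Otherwise (F4) gives $\Delta g\le(L'/(L-L'))^s\le1/2$, and by (16)

$$\Delta\tilde f\le(1-\theta)(1+c_2|\tau|)+\theta/2\le1.$$

Thus $\tilde f\in\mathcal F$. If $f(\phi(x))=0$, then $g(x)=0$, since $\phi(x)=x$ or $x\notin S_{L'}$. Finally, $\tilde f=(1-\theta\eta)f$ on $S_\ell$, and $\theta\eta\le\varepsilon|\tau|$. □

**Lemma 7.** *If $t\to\infty$ and $t'-t\to u\in\mathbb R$, then $\mu(t')/\mu(t)\to e^{-Vu}$.*

*Proof.* It suffices to prove that, for every fixed $T\ge1$,

$$\liminf\frac{q_{T+1}(t')}{q_T(t)}\ge e^{-Vu}.\tag{17}$$

Indeed, Lemma 5 then gives $\liminf\mu(t')/\mu(t)\ge e^{-Vu}(T-c_3)/(T+1+c_3)$, and we let $T\to\infty$. Exchanging $t$ and $t'$ gives the opposite bound.

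Put $W=[0,T]^d$. For an intensity function $\varrho$ on $K$, let $P(\varrho)$ be the probability that $r(W,\Pi)>1$ for a Poisson process $\Pi$ with this intensity. By superposition, $P(\varrho)$ is decreasing in $\varrho$.

*In the first step we confine the change of intensity to a bounded set.* By (F2) there is $\ell\ge T\sqrt d$ such that every $f\in\mathcal F$ bounded by $4^p$ on $[0,4]^d$ is $\ell$-tame at $0$. Fix $u'>u$ and $\varepsilon>0$ with $2\varepsilon|u'|d/p<u'-u$. Fix any $L>\ell$ that is large enough for Lemma 6. Define $\tau$ by $(1+\tau)^d=1+u'/t$, so that $|\tau|\le2|u'|/t$ for large $t$.

The image $Z=\phi(\Pi_{t+u'})$ is a Poisson process on $K$ with intensity $(t+u')/\det D\phi(\phi^{-1}(\cdot))$. This intensity equals $t+u'$ on $S_L$ and $t$ outside $S_{3L}$. Everywhere it differs from $t$ by at most a number $\bar u\ge|u'|$ that does not depend on $L$ or $t$. Set

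$$\xi=u'\,\mathbf 1_{S_L}+\bar u\,\mathbf 1_{S_{3L}\setminus S_L}.$$

For large $t$ the intensity of $Z$ lies between $t/2$ and $t+\xi\le te^{\xi/t}$.

By (12), we have $r([0,4]^d,Z)\le4^p$ outside an event of probability at most $Me^{-3Vt/2}$. Suppose that this holds and that $r(W,Z)>1$. Then some $f$ with $\max_Wf>1$ vanishes on $Z$ and is $\ell$-tame at $0$. Lemma 6 shows that $r(W,\Pi_{t+u'})>1-\varepsilon|\tau|=:\sigma^{-p}$.

For large $t$ we have $\sigma T\le T+1$ and

$$\sigma^{-d}(t+u')\ge t+u'-2\varepsilon|u'|d/p-o(1)\ge t'.$$

So (13) yields

$$q_{T+1}(t')\ge P(te^{\xi/t})-Me^{-3Vt/2}.\tag{18}$$

By (14), the last term is $o(q_T(t))$.

*In the second step we compare $P(te^{\xi/t})$ with $P(t)=q_T(t)$ by convexity.* By Hölder's inequality, the function

$$G(\theta)=\log\mathbf E\Big[\mathbf 1_{\{r(W,\Pi_t)>1\}}\exp\Big(\theta\sum_{z\in\Pi_t}\xi(z)\Big)\Big]$$

is convex. The Poisson law with intensity $te^{\theta\xi}$ has density $\exp\big(\theta\sum_z\xi(z)-t\int_K(e^{\theta\xi}-1)\big)$ with respect to the law of $\Pi_t$. Hence

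$$G(\theta)=t\int_K(e^{\theta\xi}-1)+\log P(te^{\theta\xi}).$$

For fixed $\theta>0$, convexity gives $G(1/t)-G(0)\ge(G(0)-G(-\theta))/(t\theta)$. This means that

$$\log\frac{P(te^{\xi/t})}{P(t)}\ge\frac{\log P(t)-\log P(te^{-\theta\xi})}{t\theta}+\int_K\Big(\frac{1-e^{-\theta\xi}}\theta-\xi\Big)+o(1).\tag{19}$$

On the right-hand side, errors $o(t)$ in the logarithms are harmless.

To bound $P(te^{-\theta\xi})$, let $\delta=V-V_1(L-T\sqrt d)$ and note that

$$e^{-\theta\xi}\ge e^{-\theta\bar u}+(e^{-\theta u'}-e^{-\theta\bar u})\mathbf 1_{S_L},$$

where both coefficients are nonnegative. If $f\in\mathcal F$ and $\max_Wf\ge1$, then $\lambda(K\cap S_H\cap\{f\ne0\})\ge V_1(H-T\sqrt d)$ for every $H\ge L$, because $x+K\subseteq K$ for $x\in W$. Thus Lemma 2 applies on $I=K\cap[-H,H]^d$ with $\varrho=e^{-\theta\xi}$ and

$$v=e^{-\theta\bar u}\,V_1(H-T\sqrt d)+(e^{-\theta u'}-e^{-\theta\bar u})(V-\delta).$$

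Since $H$ is arbitrary, Lemma 3(a) gives

$$\limsup_{t\to\infty}\frac1t\log P(te^{-\theta\xi})\le-v_\theta,\qquad v_\theta=e^{-\theta u'}(V-\delta)+e^{-\theta\bar u}\delta.$$

By (14), the first term on the right of (19) therefore has lower limit at least $(v_\theta-V)/\theta$. Now let $\theta\downarrow0$. The integral in (19) tends to zero, as $\xi$ is bounded and has bounded support. Together with (18), we obtain

$$\liminf\log\frac{q_{T+1}(t')}{q_T(t)}\ge-u'(V-\delta)-\bar u\delta.$$

As $L\to\infty$, $\delta$ tends to zero while $\bar u$ stays fixed. Letting then $u'\downarrow u$ proves (17). □

**Proof of Theorem 3.** *In the first step we define $b_n$ and pass to a Poisson process.* The cube has $d2^{d-1}$ edges. Put

$$\Lambda_n(t)=d2^{d-1}(n/t)^{1/d}\mu(t).$$

For large $n$ there is a largest positive integer $i_n$ with $\Lambda_n(i_n)\ge1$, and $i_n\to\infty$. Since $\Lambda_n(i_n+1)<1$, Lemma 7 shows that $\Lambda_n(i_n)$ is bounded. Set

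$$t_n=i_n+V^{-1}\log\Lambda_n(i_n),\qquad b_n=Vt_n.$$

Lemma 7, applied along subsequences on which $t_n-i_n$ converges, gives $\Lambda_n(t_n)\to1$. As $\log\mu(t)\sim-Vt$, it follows that $b_n/\log n\to1/d$.

Fix $y$ and define $h$ by $nh^d=t_n+y/V$. We must show that $\mathbf P\{R_n\le h^p\}\to\exp(-e^{-y})$. With probability tending to one, $N(n-n^{2/3})\le n\le N(n+n^{2/3})$. By monotonicity and (5), it is therefore enough to prove

$$\mathbf P\{r(\Omega,\Pi)\le1\}\to\exp(-e^{-y}),\tag{20}$$

where $\Omega=[0,1/h]^d$ and $\Pi$ is a Poisson process on $\Omega$ with intensity $t=(n\pm n^{2/3})h^d=t_n+y/V+o(1)$. By Lemmas 5 and 7,

$$d2^{d-1}h^{-1}\mu(t)\to e^{-y},\qquad h^{-1}=e^{Vt+o(t)}.\tag{21}$$

*In the second step we reduce the problem to cubes along the edges.* Put $L=t^{2/\beta}$ and $T=L^2$, with $\beta$ from Lemma 1. Along each edge of $\Omega$ we place, alternately, cubes of side $T$ (*blocks*) and cubes of side $3L$ (*spacers*). Each of them lies in $\Omega$ and has one of its own edges on that edge of $\Omega$. Together they fill the edge, except for two end pieces with lengths between $2T$ and $4T$. The total numbers of blocks and of spacers are both asymptotic to $d2^{d-1}/(hT)$.

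Consider the covering of $\Omega$ by unit cubes from the proof of Theorem 1. For large $t$, all but $O(T)$ of the cubes of type zero or one lie in the union of the blocks and spacers. Let $\Omega'$ be the part of $\Omega$ outside this union. By Lemma 4, (11) and (21),

$$\mathbf P\{r(\Omega',\Pi)>1\}\le O\big(Te^{-3V_0t/4}\big)+\sum_{j=2}^dO\big(h^{-j}e^{-(1-\varepsilon_0)V_jt}\big)\to0.\tag{22}$$

*In the third step we localize.* For a block or spacer $B$, put

$$Y_B=r\big(B,\Pi\cap(B+S_L)\big)\ge r(B,\Pi).$$

Distinct blocks are more than $2L$ apart, so their variables $Y_B$ are independent. They are also identically distributed. Covering $B$ by cubes of side two and using (12), we find

$$\mathbf P\{Y_B>2^p\}\le cT^de^{-3Vt/2}.\tag{23}$$

Suppose that $Y_B\le2^p$. By (F2), every $f\in\mathcal F$ vanishing on $\Pi\cap(B+S_L)$ is then $\ell$-tame at every $x\in B$, with $\ell=\ell(p,d)$. Truncating $f$ to $S_L(x)$ by Lemma 1 gives a function that vanishes on all of $\Pi$. Define $\sigma$ by $\sigma^{-p}=1-(2\ell/L)^\beta$, so that $\sigma=1+O(t^{-2})$. We have shown that

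$$Y_B\le2^p\quad\Longrightarrow\quad Y_B\le\sigma^p\,r(B,\Pi).\tag{24}$$

Let $T'\in\{T,3L\}$ be the side of $B$. The same argument applies to the cube $[0,T']^d$ and the process $\Pi_t$ on $K$, and the corresponding local variable has the same law as $Y_B$. Hence (13), (23) and (24) give

$$q_{T'/\sigma}(\sigma^dt)\le\mathbf P\{Y_B>\sigma^p\}\le\mathbf P\{Y_B>1\}\le q_{\sigma T'}(\sigma^{-d}t)+cT^de^{-3Vt/2}.$$

Since $\sigma^{\pm d}t-t\to0$ and $T'\to\infty$, Lemmas 5 and 7 show that

$$\mathbf P\{Y_B>\sigma^p\}\sim\mathbf P\{Y_B>1\}\sim T'\mu(t).\tag{25}$$

*In the last step we conclude.* By (21) and (25), the probability that $Y_B>1$ for some spacer is $O(L/T)\to0$. By (21) and (23), the probability that $Y_B>2^p$ for some block also tends to zero. Let $Y^*$ be the maximum of $Y_B$ over all blocks. Then (22) and (24) imply

$$\mathbf P\{Y^*\le1\}-o(1)\le\mathbf P\{r(\Omega,\Pi)\le1\}\le\mathbf P\{Y^*\le\sigma^p\}+o(1).$$

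By independence and (25), both outer probabilities have the form

$$\big(1-(1+o(1))\,T\mu(t)\big)^{(1+o(1))\,d2^{d-1}/(hT)}.$$

By (21), this tends to $\exp(-e^{-y})$, which proves (20). □

## References

Numbered statements in [7] and [12] are cited from the arXiv versions.

[1] Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis*, **160**, pp. 93–104.

[2] Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields*, **99**, pp. 145–170.

[3] Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotics for the Wiener sausage. *Communications on Pure and Applied Mathematics*, **28**, pp. 525–565.

[4] Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2020). On the power of random information. In *Multivariate Algorithms and Information-Based Complexity*. De Gruyter, Berlin. arXiv:1903.00681.

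[5] Janson, S. (1986). Random coverings in several dimensions. *Acta Mathematica*, **156**, pp. 83–118.

[6] Kohler, M. and Krzyżak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. *Statistics and Probability Letters*, **83**, pp. 1871–1879.

[7] Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Mathematics of Computation*, **91**. arXiv:2108.02055.

[8] Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, **44**. arXiv:2009.11275.

[9] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teoriya Veroyatnostei i ee Primeneniya*, **38**, pp. 875–882.

[10] Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer, New York.

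[11] Novak, E. and Woźniakowski, H. (2008). *Tractability of Multivariate Problems, Volume I.* European Mathematical Society, Zürich.

[12] Penrose, M. D. (2023). Random Euclidean coverage from within. *Probability Theory and Related Fields*, **185**. arXiv:2101.06306.

[13] O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. *Annals of Probability*, **15**, pp. 281–291.

[14] Reznikov, A. and Saff, E. B. (2016). The covering radius of randomly distributed points on a manifold. *International Mathematics Research Notices*, pp. 6065–6094.

[15] Schoenberg, I. J. (1971). The perfect B-splines and a time-optimal control problem. *Israel Journal of Mathematics*, **10**, pp. 261–274.

[16] Sonnleitner, M. and Ullrich, M. (2023). On the power of iid information for linear approximation. arXiv:2310.12740.

[17] Sznitman, A.-S. (1998). *Brownian Motion, Obstacles and Random Media.* Springer, Berlin.

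[18] Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press, Cambridge.

## APPENDIX: Proof of Proposition 1

(a) If $f\in\mathcal F$ and $f(0)\ge1$, then $f(x)\ge1-\|x\|^p>0$ on the open unit ball. The function $(1-\|x\|^p)_+$ attains the resulting bound.

Now let $d=1$. We first show that

$$V_1^{-p}=\sup\{f(x):\ x\in[0,1],\ f\in\mathcal F,\ f=0\text{ outside }[0,1]\}.\tag{26}$$

Let $f$ be a minimizer for $V_1$. Its zeros have accumulation points on both sides of the origin. Let $a<0<b$ be the nearest ones. By Rolle's theorem, $f,f',\dots,f^{(k)}$ vanish at $a$ and $b$, so that $f\mathbf 1_{[a,b]}\in\mathcal F$. There are at most countably many zeros in $(a,b)$, and hence $b-a\le V_1$. By scaling, the supremum in (26) is at least $V_1^{-p}$. The reverse inequality is (9).

(b) For $f$ as in (26) and $0<x<1$, integration from the two endpoints gives

$$f(x)=x(1-x)\int_0^1\big(f'(x-xv)-f'(x+(1-x)v)\big)\,dv.$$

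The integrand is at most $v^s$. Since $f'(0)=f'(1)=0$, it is also at most $(x^s+(1-x)^s)(1-v)^s\le2^{1-s}(1-v)^s$. Therefore

$$f(x)\le\frac14\int_0^1\min\{v^s,2^{1-s}(1-v)^s\}\,dv=\frac1{4p}\big(1+2^{1-1/s}\big)^{-s}.$$

Equality holds at $x=1/2$ for the function with $f(0)=0$ and

$$f'(\tfrac12-u)=\operatorname{sgn}(u)\min\{2^{s-1}|u|^s,(\tfrac12-|u|)_+^s\}.$$

This derivative has $s$-Hölder constant at most one. For arguments on the same side of $1/2$, it is a minimum of two such functions, up to sign. For arguments on opposite sides, use $2^{s-1}(u^s+v^s)\le(u+v)^s$ for $u,v\ge0$.

(c) The extremal function is the classical perfect B-spline (cf. Schoenberg (1971)). Let $U_p$ be the Chebyshev polynomial of the second kind, with zeros $\cos(i\pi/(p+1))$, $1\le i\le p$, and put

$$\Phi(x)=\frac1{(p-1)!}\int_{-1}^1(y-x)_+^{p-1}\operatorname{sgn}U_p(y)\,dy.$$

The function $\operatorname{sgn}U_p$ is orthogonal on $[-1,1]$ to all polynomials of degree below $p$. This follows on substituting $y=\cos\vartheta$, because all frequencies of $\operatorname{sgn}\sin((p+1)\vartheta)$ are at least $p+1$. So $\Phi$ vanishes outside $[-1,1]$. Almost everywhere inside, $\Phi^{(p)}=(-1)^p\operatorname{sgn}U_p$. Hence $\Phi$ is even and belongs to $\mathcal F$.

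Let $f\in\mathcal F$ vanish outside $[-1,1]$, let $|\theta|<1$, and put $D=\Phi-\theta f$. Then $D^{(p-1)}$ is strictly monotone on each of the $p+1$ intervals into which the zeros of $U_p$ divide $[-1,1]$. It therefore has at most $p+1$ zeros in $[-1,1]$. All derivatives of $D$ of order below $p$ vanish at $\pm1$. If $D'$ had two zeros in $(-1,1)$, repeated use of Rolle's theorem would produce $p+2$ zeros of $D^{(p-1)}$. So $D'$ has at most one zero in $(-1,1)$, and $D$ has none.

As $\theta\in(-1,1)$ is arbitrary, $|f|\le|\Phi|$. The case $\theta=0$ shows that $|\Phi|$ is largest at $0$. By (26) and scaling, $V_1^{-p}=2^{-p}|\Phi(0)|$. Integrating $y^{p-1}\operatorname{sgn}U_p(y)$ over $[0,1]$ gives the stated formula. □
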